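# Minimax Policy Gradient Estimation for Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamar, Chow, Ghavamzadeh and Mannor derived a policy gradient formula for coherent risk measures, together with a sampling-based estimator. Their guarantee is asymptotic, and requires a finite sample space and a smoothly described risk envelope. Later finite-sample results treat particular risk measures under smoothness assumptions. We give a finite-sample bound for *every* law-invariant coherent risk measure, on an arbitrary sample space, with no smoothness assumption on the risk. Since the gradient need not exist, the error is the distance to the convex hull of the true gradients within a radius $\delta$. For a class containing CVaR and mean-semideviation, we determine the minimax error up to logarithms, as a function of the sample size $N$, the radius and the number of policy parameters. For $\delta\ge N^{-1/4}$, the optimal dimension-free rate is $N^{-3/14}$. We also show that differentiating the empirical risk can be inconsistent, and we extend our estimator to Markov coherent risk.

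## 1 Introduction

Risk-sensitive reinforcement learning replaces the expected cost of a policy by a risk measure of that cost. The appropriate measure varies between applications, so it is useful to have one method for all *coherent* measures [2].

Tamar et al. [1] proposed such a method. Their Theorem 4.2 expresses the policy gradient through a saddle point of the dual representation of the risk. Their Proposition 4.4 states that the sample average approximation (SAA) of this formula is consistent. Both results assume finitely many outcomes and a risk envelope given by smooth constraints, and neither says how many samples are needed.

We answer this question for law-invariant coherent measures, which include all the examples in [1]. The objective can have kinks, so we measure the distance to the Goldstein subdifferential of radius $\delta$ [9]. Our contributions are:

- **An estimator with a finite-sample bound for every law-invariant coherent risk** (Theorem 4.2). It uses the same data as [1]: costs and scores sampled under the current policy. The risk measure enters the bound only through its values on Bernoulli costs.
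- **A matching lower bound** (Theorem 4.5). Let $d$ be the number of parameters and $\beta$ the curvature of the parameterization. Up to logarithms, the minimax error is
$$\min\{\sqrt d\,\Delta,\ \Delta^{6/7}\},\qquad \Delta=\frac1{\delta\sqrt N}+\frac{\sqrt\beta}{N^{1/4}}.$$
- **A polynomial-time variant**, with exponent $4/5$ in place of $6/7$, and a bound for dynamic risk.
- **An example in which SAA fails:** the objective is affine, but the SAA gradient converges to the wrong value.

**Related Work.** For CVaR, Tamar, Glassner and Mannor [5] bound the bias of the gradient estimate under density assumptions. Vijayan and Prashanth [6] obtain mean squared error $O(1/N)$ for distortions with two bounded derivatives. Patel et al. [7] obtain the same rate for expectiles of costs with bounded density. These rates are faster than ours in their own settings, and our lower bound shows that they cannot extend to the general class. For that class we know of no earlier finite-sample bound. Huang et al. [8] analyze policy gradient for Markov coherent risk under additional assumptions.

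Sampled subdifferentials have been studied for expectations under a distribution that does not depend on the decision. This literature includes consistency with an enlarged radius [10], rates under weak convexity [11], and counterexamples [12]. Here the distribution depends on the decision, and the objective need not be weakly convex.

Our upper bound uses the partial coloring theorem of Lovett and Meka [13], iterated as in sparsification arguments such as [14], and a classical Steinitz-type ordering of vectors. The polynomial-time variant uses ball smoothing [16, 17]. The lower bound adapts McShane's extension formula [18] to distortion functions.

## 2 Preliminaries

Let $Z:\Omega\to[0,1]$ be a cost on an arbitrary measurable space, such as the normalized total cost of an MDP trajectory. We write $\|\cdot\|$ for the Euclidean norm and $B_\delta$ for the open ball of radius $\delta$ about $0\in\mathbb R^d$. The letters $C,c,C_0,C_1,C_2$ denote positive absolute constants.

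### 2.1 Coherent Risk Measures

A risk measure is coherent if it is convex, monotone, translation invariant and positively homogeneous. Throughout, $\rho$ is a law-invariant coherent measure on $L^\infty$ of an atomless space, viewed as a function of the law of the cost. Let
$$\mathrm{CVaR}_\alpha=\min_{t\in[0,1]}\{t+\alpha^{-1}\mathbb E(Z-t)_+\},\qquad \mathrm{CVaR}_0=\operatorname{ess\,sup}Z.$$
A *distortion* is a concave nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$.

**Theorem 2.1** (Kusuoka [3]; see also [4]). *There are a weakly compact set $\mathcal M$ of probability measures on $[0,1]$ and a set $\mathcal G$ of distortions such that*
$$\rho(Z)=\max_{\nu\in\mathcal M}\int \mathrm{CVaR}_\alpha(Z)\,\nu(d\alpha)=\sup_{g\in\mathcal G}\int_0^1 g(\mathbb P(Z>t))\,dt.\tag{1}$$
*Conversely, every nonempty set of distortions defines a law-invariant coherent risk measure.*

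By concavity, every distortion satisfies
$$|g(u')-g(u)|\le \frac{g(u)}{u}|u'-u|\quad(u>0),\qquad |g(u')-g(u)|\le g(|u'-u|).\tag{2}$$
Let $\varphi(u)=\sup_{g\in\mathcal G}g(u)$, the risk of a Bernoulli$(u)$ cost. Then $\varphi$ is nondecreasing and $\varphi(u)/u$ is nonincreasing. For real $n\ge1$, put
$$a_n=\sup_{1/n\le u\le1}\frac{\varphi(u)}{\sqrt{nu}}.$$
If $\varphi(u)\le\kappa\sqrt u$, then $a_n\le\kappa/\sqrt n$. In general $a_n\le\max\{\varphi(n^{-1/2}),n^{-1/4}\}$, so $a_n\to0$ whenever $\varphi(0+)=0$.

## 3 Problem Formulation

A policy parameter $\theta\in\mathbb R^d$ induces a distribution $P_\theta$ on $\Omega$. The objective $J(\theta)$ is the risk of $Z$ under $P_\theta$. We place the current parameter at $0$ and write $P=P_0$.

**Assumption 3.1.** *For $\theta\in B_1$, the likelihood ratio $R_\theta=dP_\theta/dP$ is positive and differentiable in $\theta$, with $\|\nabla\log R_\theta\|\le1$. The score $s=\nabla\log R_\theta|_{\theta=0}$ satisfies*
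$$|R_\theta-1-s\cdot\theta|\le\beta\|\theta\|^2.$$

After rescaling $\theta$, this follows from the usual bounds on the gradient and Hessian of the log-likelihood, as in [6, 7]. It implies $\mathbb Es=0$.

Since $P_{\theta'}\le e^{\|\theta'-\theta\|}P_\theta$, equations (1) and (2) give $J(\theta')\le e^{\|\theta'-\theta\|}J(\theta)$. As $0\le J\le1$, the objective is $1$-Lipschitz, and hence differentiable almost everywhere. Its Goldstein subdifferential is
$$\partial_\delta J=\overline{\operatorname{conv}}\{\nabla J(\theta):\theta\in B_\delta,\ J\text{ is differentiable at }\theta\}.$$
As $\delta\downarrow0$, these sets decrease to the Clarke subdifferential $\partial J(0)$. This is $\{\nabla J(0)\}$ when $J$ is continuously differentiable near $0$.

An *estimator* knows $\rho$, $\beta$ and $\delta$. It receives independent outcomes $\omega_1,\dots,\omega_N\sim P$, with their costs $Z_i$ and scores $s_i$, and returns a vector $\hat G$. Its error is $\operatorname{dist}(\hat G,\partial_\delta J)$.

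## 4 Gradient Formula and Estimation for Static Risk

We first describe the gradients that generate $\partial_\delta J$. The following version of the formula of [1] needs no description of the risk envelope. It is a direct consequence of (1) and Danskin's theorem. Let
$$Q_\alpha=\{t\in[0,1]:P(Z>t)\le\alpha\le P(Z\ge t)\}.$$

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $J$ be differentiable at $0$. For every maximizer $\nu$ in (1), there is a measurable choice $q(\alpha)\in Q_\alpha$ such that*
$$\nabla J(0)=\int_{(0,1]}\alpha^{-1}\,\mathbb E\big[s\,(Z-q(\alpha))_+\big]\,\nu(d\alpha).$$

The proofs of the theorems and propositions are in the appendices.

### 4.1 Example 1: CVaR

Here the formula reads $\alpha^{-1}\mathbb E[s(Z-q)_+]$ for some $q\in Q_\alpha$, and $\varphi(u)=\min\{u/\alpha,1\}\le\sqrt{u/\alpha}$.

Differentiability has to be assumed, both in Theorem 4.1 and in the formula of [1]. For instance, if $Z$ is Bernoulli$(1/2+\theta/4)$ and $\alpha=1/2$, then $J(\theta)=\min\{1,1+\theta/2\}$.

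### 4.2 Example 2: Mean-Semideviation

For $\rho(Z)=\mathbb EZ+\alpha\|(Z-\mathbb EZ)_+\|_{L^2}$ with $\alpha\in[0,1]$, we have $\varphi(u)=u+\alpha\sqrt u(1-u)\le2\sqrt u$. More generally, if all densities in the risk envelope have $L^2$ norm at most $\kappa$, then $\varphi(u)\le\kappa\sqrt u$ by Cauchy–Schwarz.

### 4.3 General Gradient Estimation Algorithm

The maximizer and the quantiles in Theorem 4.1 can be unstable under sampling. We therefore fit a vector to finite differences of a sampled model. The algorithm takes a radius $\delta\le1/4$ and a tolerance $\eta>0$.

**Sampling.** Let $\bar s=N^{-1}\sum_is_i$. For $\theta\in B_\delta$, let $M(\theta)$ be the risk of the law that gives $Z_i$ the weight
$$\frac{1+(s_i-\bar s)\cdot\theta}{N}.$$
These weights sum to one and lie in $[1/(2N),3/(2N)]$.

**Convex programming.** For a unit vector $u$, define
$$h(u)=\sup\left\{\frac{M(\theta+\ell u)-M(\theta)-2\eta}{\ell}:\ \ell>0,\ \ \theta,\theta+\ell u\in B_\delta\right\}.\tag{3}$$
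Return
$$\hat G\in\arg\min_G\Phi(G),\qquad \Phi(G)=\sup_u\{G\cdot u-h(u)\}.\tag{4}$$
For measurability, let $u$ range over a countable dense set of unit vectors containing the signed coordinate vectors, and take the minimizer of least norm.

**Theorem 4.2.** *Let $\rho$ be any law-invariant coherent risk measure, and let Assumption 3.1 hold. Let $0<\delta\le1/4$, $2\le p\le N$ and $n=N/p$. Suppose that*
$$\eta\ge C_1a_n+2\beta\delta^2,\qquad r:=\eta/\delta\le1.$$
*Then, with probability at least $1-e^{-p}$,*
$$\operatorname{dist}(\hat G,\partial_\delta J)\le C\min\left\{\sqrt d\,r,\ \sqrt{\log N}\,r^{6/7},\ r^{1/2}\right\}.$$
*If $P(Z=\operatorname{ess\,sup}Z)\ge\pi\ge1/n$, then $a_n$ may be replaced by $(n\pi)^{-1/2}$.*

**Corollary 4.3.** *Let Assumption 3.1 hold.*

*(a) Suppose $\varphi(u)\le\kappa\sqrt u$. Put $a=\kappa\sqrt{p/N}$ and $\Delta'=a/\delta+\sqrt{\beta a}$. There is an estimator whose error, with probability at least $1-e^{-p}$, is at most*
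$$C\min\left\{\sqrt d\,\Delta',\ \sqrt{\log N}\,(\Delta')^{6/7}\right\}.$$

*(b) If $\varphi(0+)=0$, or if $\Omega$ is finite, the parameters can be chosen so that $\operatorname{dist}(\hat G,\partial J(0))\to0$ almost surely.*

*Proof.* For (a), use the radius $\delta'=\min\{\delta,\sqrt{a/\beta}\}$ and $\eta=C_1a+2\beta\delta'^2$. Then $r\le C\Delta'$ and $\partial_{\delta'}J\subseteq\partial_\delta J$. If $r>1$, return $0$, which has error at most $1$.

For (b), take $p=2\log N$. In the first case, use $\delta=\sqrt{a_n}$ and the smallest permitted $\eta$. In the second, use $\delta=N^{-1/4}$ and $\eta=N^{-1/2}\log N$. For large $N$ the theorem applies, with $r\to0$ and $\delta\to0$. The bound $Cr^{1/2}$ and Borel–Cantelli finish the proof. ∎

Problem (4) is convex, but evaluating $h$ is a nonconvex problem, and we do not claim that $\hat G$ is computable in polynomial time. A slightly weaker rate is available efficiently.

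**Proposition 4.4.** *Under the hypotheses of Theorem 4.2, a randomized estimator attains error $C\sqrt{\log N}\,r^{4/5}$ with probability at least $1-2e^{-p}$. It uses $\operatorname{poly}(N,d)$ arithmetic operations and evaluations of $\rho$ on laws with at most $N$ atoms.*

### 4.4 Lower Bound

**Theorem 4.5.** *Let $d\ge32$, $0<\delta\le1/4$ and $0\le\beta\le1$, and suppose that*
$$\Delta=\frac1{\delta\sqrt N}+\frac{\sqrt\beta}{N^{1/4}}\le1.$$
*There are a law-invariant coherent risk measure with $\varphi(u)\le2u$ and finitely many models on a finite sample space, all satisfying Assumption 3.1, with the following property. For every estimator, possibly randomized, there is one of these models in which*
$$\operatorname{dist}(\hat G,\partial_\delta J)>\frac{c\,\min\{\sqrt d\,\Delta,\Delta^{6/7}\}}{\log^3(2/\Delta)}$$
*with probability at least $5/8$.*

Together with Corollary 4.3(a), this determines the minimax error up to logarithms over the class $\varphi(u)\le\kappa\sqrt u$, for every fixed $\kappa\ge\sqrt2$. Three cases are worth recording.

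- For $\beta=1$ and $\delta\ge N^{-1/4}$, the minimax error is $\tilde\Theta(\min\{\sqrt d\,N^{-1/4},N^{-3/14}\})$.
- For $\beta=0$ and unrestricted dimension, error $\varepsilon$ requires $\tilde\Theta(\delta^{-2}\varepsilon^{-7/3})$ samples.
- For $\beta=0$ and $\delta=N^{-1/2}$, the error is bounded below by a constant. Hence no estimator is uniformly consistent for $\partial J(0)$, and a positive radius is necessary.

The hard risk measure depends on $(N,d,\delta,\beta)$. The term involving $\beta$ uses the fact that the estimator sees only first derivatives of the likelihood, as in [1].

## 5 Gradient Estimation for Dynamic Risk

Consider an MDP with finite state and action spaces $\mathcal X,\mathcal A$, costs $z(x)\in[0,1]$ and discount $\gamma<1$. The policy $\mu_\theta$ is known and satisfies $\|\nabla\log\mu_\theta(a|x)\|\le1$. As in [1], the Markov coherent risk solves
$$V_\theta(x)=z(x)+\gamma\rho(V_\theta(x')),\qquad x'\sim\sum_a\mu_\theta(a|x)P(\cdot|x,a).$$
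Put $J(\theta)=(1-\gamma)^2V_\theta(x_0)$. Draw $N$ next states for each pair $(x,a)$, and let $M$ be the same objective in the empirical MDP.

**Theorem 5.1.** *For $p>0$, let*
$$b=\min\left\{1,\sqrt{\frac{|\mathcal X|+\log(|\mathcal X||\mathcal A|)+p}{N}}\right\},\qquad\eta=\varphi(b).$$
*If $r=\eta/\delta\le1$, then with probability at least $1-e^{-p}$ the estimator (4) satisfies*
$$\operatorname{dist}(\hat G,\partial_\delta J)\le C\min\{\sqrt d\,r,\sqrt r\}.$$

This holds for every discount factor, and requires neither a smooth envelope nor unique saddle points. We do not claim that this dynamic rate is optimal.

## 6 Illustration

Up to the centering of the scores, the SAA approach differentiates the static model $M$ at $0$. Without hypotheses on the risk envelope, this can fail even when $J$ is smooth.

**Proposition 6.1.** *There are a law-invariant coherent risk measure with $\varphi(u)\le2u$ and a one-parameter model with three cost values and $\beta=0$, such that $J$ is affine and, almost surely, all Dini derivatives of $M$ at $0$ converge to $J'(0)-2^{-12}$.*

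In this example $\partial_\delta J=\{J'(0)\}$ for every $\delta\le1/4$. Theorem 4.2 with $\delta=1/4$ therefore recovers the true gradient at rate $N^{-1/2}$.

## 7 Conclusion

We have given a finite-sample guarantee for policy gradients of law-invariant coherent risks, and a lower bound that matches it up to logarithms in the static case. Two questions remain: whether the exponent $6/7$ can be attained in polynomial time, and what the optimal rate is for Markov coherent risk.

## A Proof of Theorem 4.1

Put $v(t)=\mathbb E[s(Z-t)_+]$. Uniformly in $t$,
$$\mathbb E_\theta(Z-t)_+=\mathbb E(Z-t)_++\theta\cdot v(t)+O(\|\theta\|^2).$$
The minimizers in the definition of $\mathrm{CVaR}_\alpha$ form the set $Q_\alpha$. By Danskin's theorem, its derivative in direction $u$ is $\min_{t\in Q_\alpha}u\cdot v(t)/\alpha$. The essential supremum does not depend on $\theta$, because the measures $P_\theta$ are equivalent.

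Let $K$ be the set of vectors $\int_{(0,1]}\alpha^{-1}v(q(\alpha))\,\nu(d\alpha)$ with $q(\alpha)\in Q_\alpha$. Only countably many intervals $Q_\alpha$ are nondegenerate. Their interiors carry no mass, so $v$ is affine on each. Also $\|v(t)\|\le\alpha$ on $Q_\alpha$. Thus $K$ is a continuous affine image of a countable product of compact intervals, and is compact and convex.

Let $J_\nu=\int\mathrm{CVaR}_\alpha\,d\nu$. Each CVaR is $1$-Lipschitz in $\theta$, so dominated convergence gives $J_\nu'(0;u)=\min_{G\in K}G\cdot u$. Since $J\ge J_\nu$ with equality at $0$, we have $\nabla J(0)\cdot u\ge\min_{G\in K}G\cdot u$ for all $u$. By separation, $\nabla J(0)\in K$. ∎

## B Proof of Theorem 4.2

We show that $M$ is uniformly close to $J$, and that it varies mainly along a few directions. We then convert these two facts into a subgradient bound.

### B.1 Accuracy of the Model

**Lemma B.1.** *With probability at least $1-e^{-p}$,*
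$$\sup_{B_\delta}|M-J|\le C_1a_n+2\beta\delta^2.$$
*The replacement of $a_n$ stated in Theorem 4.2 is also valid.*

*Proof.* We use the following inequality [15, Theorem 4.1]. For independent centered Euclidean vectors with $\|X_i\|\le b$, and $p\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^p}\le C\Big(\sqrt{p\textstyle\sum_i\mathbb E\|X_i\|^2}+pb\Big).\tag{5}$$

Fix $t$. Let $S=P(Z>t)$ and $A=\mathbb E[s\mathbf 1\{Z>t\}]$, with empirical versions $S_N,A_N$. If $S=0$, all tail probabilities below vanish almost surely, so assume $S>0$.

The tail probability under $(1+s\cdot\theta)P$ is $u=S+\theta\cdot A\in[3S/4,5S/4]$. It differs from $P_\theta(Z>t)$ by at most $\beta\delta^2S$. By (2), the corresponding values of any distortion differ by at most $2\beta\delta^2$.

The tail probability in the model is $\hat u=S_N+\theta\cdot(A_N-\bar sS_N)\le3S_N/2$. For all $\theta\in B_\delta$,
$$|\hat u-u|\le D:=2|S_N-S|+\|A_N-A\|+\|\bar s\|S.$$
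By (5), $\|D\|_{L^p}\le C(\sqrt{S/n}+1/n)$. We now bound $|g(\hat u)-g(u)|$ uniformly in $g\in\mathcal G$ and $\theta$.

- If $S\ge1/n$, then (2) gives the bound $\frac43D\varphi(S)/S$. Its $L^p$ norm is at most $C\varphi(S)/\sqrt{nS}\le Ca_n$.
- If $S<1/n$, then $g(w)\le\varphi(1/n)(1+nw)$ gives the bound $\varphi(1/n)(1+2n(S+S_N))$. Its $L^p$ norm is at most $C\varphi(1/n)\le Ca_n$.

Integrate over $t$, and apply (1), Minkowski's inequality and Markov's inequality. If the top atom has mass at least $\pi\ge1/n$, then every positive $S$ is at least $\pi$. Only the first case occurs, with bound $C/\sqrt{n\pi}$. ∎

### B.2 Structure of the Model

Let $L=\lfloor\log_2N\rfloor+1$.

**Lemma B.2.** *There are sets $D_j\subset\mathbb R^d$, $j\ge0$, computed from the data, with $|D_j|\le L2^{j+1}$ and $\|b\|\le2\cdot4^{-j}$ for $b\in D_j$, such that*
$$|M(\theta)-M(\theta')|\le4\|\theta-\theta'\|_*,\qquad\|y\|_*:=\sum_{j\ge0}\max_{b\in D_j}|b\cdot y|.\tag{6}$$
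*In particular, $M$ is $11$-Lipschitz.*

*Proof.* Order the sample so that $Z_1\ge\dots\ge Z_N$. For $1\le l\le L$, define
$$v_l(t)=2^{-l}\sum_{i\le\min(2^l,N)}(s_i-\bar s)(Z_i-t)_+.$$
Fix $\alpha>0$. Let $t$ attain the minimum defining $\mathrm{CVaR}_\alpha$ in the model at $\theta'$, and let $m=\#\{i:Z_i>t\}$. These $m$ points have total weight at most $\alpha$, so $m\le2\alpha N$. Using the same $t$ at $\theta$ gives
$$\mathrm{CVaR}_\alpha(\theta)-\mathrm{CVaR}_\alpha(\theta')\le\frac{\theta-\theta'}{\alpha N}\cdot\sum_i(s_i-\bar s)(Z_i-t)_+.$$
The sum vanishes if $m=0$. Otherwise it equals $2^lv_l(t)$, where $2^{l-1}\le m<2^l$, and $2^l\le4\alpha N$. Since $\mathrm{CVaR}_0$ is constant, (1) and symmetry give
$$|M(\theta)-M(\theta')|\le4\max_{l,t}|(\theta-\theta')\cdot v_l(t)|.$$

Fix one curve and write it as $v(t)=\sum_i\mathbf a_i(Z_i-t)_+$, where $\sum_i\|\mathbf a_i\|\le2$. Let $\mathfrak m$ be the measure with mass $\|\mathbf a_i\|$ at $Z_i$. Let $\mathcal T_j$ consist of the multiples of $2^{-j}$ in $[0,1]$ and the lower quantiles of $\mathfrak m$ at the proportions $i2^{-j}$, $0<i<2^j$. These sets are nested, and $|\mathcal T_j|\le2^{j+1}$. Each open cell between consecutive points has length at most $2^{-j}$ and $\mathfrak m$-mass at most $2\cdot2^{-j}$.

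Let $I_j$ denote linear interpolation on $\mathcal T_j$. On a cell, the interpolation error of $(Z_i-t)_+$ is zero unless $Z_i$ is in its interior. In that case it is at most a quarter of the cell's length. Hence $\|v(t)-I_jv(t)\|\le4^{-j}/2$.

For each of the $L$ curves, put $v(0),v(1)$ in $D_0$, and put the values of $v-I_{j-1}v$ on $\mathcal T_j$ in $D_j$. The size and norm bounds follow. In the expansion
$$v(t)=I_0v(t)+\sum_{j\ge1}(I_jv-I_{j-1}v)(t),$$
the term of index $j$ is a convex combination of two elements of $D_j$. This proves (6). Finally, $4\|y\|_*\le\frac{32}3\|y\|$. ∎

### B.3 Sparsification

We use the following form of [13, Theorem 4]. *If $v_j\in\mathbb R^k$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$, there is $x\in[-1,1]^k$ with at least $k/2$ coordinates equal to $\pm1$ and $|x\cdot v_j|\le c_j\|v_j\|$ for all $j$.* The published statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. Compactness gives this form for countably many constraints.

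**Lemma B.3.** *Let $u_i$ be finitely many unit vectors, $h_i$ real numbers, and $\lambda$ a probability vector with $\sum_i\lambda_iu_i=0$. For every integer $T\ge C_0$, there is a probability vector $w$ with at most $T$ nonzero entries such that*
$$\sum_iw_ih_i=\sum_i\lambda_ih_i,\qquad\Big\|\sum_iw_iu_i\Big\|\le C_2T^{-1/2}.\tag{7}$$
*If $T\ge C_0L$, we can also ensure $\|\sum_iw_iu_i\|_*\le CL^2T^{-3}$.*

*Proof.* Take $C_0=512$, and first suppose $T\ge C_0L$. Start from $w=\lambda$. We describe one step, applied when the support has size $m>T$.

Consider the $k=\lceil m/2\rceil$ smallest positive weights, each of which is at most $2/m$. Let $U$ be the matrix with the corresponding columns $w_iu_i$. Then $\|U\|_F^2\le4/k$. Let $\Pi$ project onto the orthogonal complement of the top $\lfloor k/64\rfloor$ eigenvectors of $U^\top U$. It follows that $\|U\Pi\|_{\rm op}\le16/k$.

Let $j_0\ge0$ be the largest integer with $L2^{j_0+2}\le k/64$. Apply partial coloring with threshold zero for:

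- those top eigenvectors;
- the two vectors $(w_i)$ and $(w_ih_i)$;
- all $U^\top b$ with $b\in D_j$ and $j\le j_0$.

These are at most $3k/64$ constraints. For $b\in D_j$ with $j>j_0$, give $\Pi U^\top b$ the threshold $\sqrt{32(j-j_0)}$. These constraints contribute at most
$$L2^{j_0+1}\sum_{i\ge1}(2/e^2)^i\le k/128$$
to the exponential sum, so the theorem applies.

Changing the sign of $x$ if necessary, at least $k/4$ of its coordinates equal $-1$. Replace each selected weight $w_i$ by $w_i(1+x_i)$. This preserves $\sum w_i$ and $\sum w_ih_i$, and leaves at most $7m/8$ positive weights. The vector $\sum w_iu_i$ changes by $Ux=U\Pi x$, where
$$\|Ux\|\le\frac{16}{\sqrt k},\qquad\|Ux\|_*\le\sum_{j>j_0}\sqrt{32(j-j_0)}\cdot\frac{16}k\cdot2\cdot4^{-j}\le\frac{CL^2}{k^3}.$$
The last inequality uses $2^{j_0}>k/(512L)$.

Repeat until the support has size at most $T$. The sizes decrease geometrically and exceed $T$ at the start of every step, so the errors sum to the stated bounds. If only $T\ge C_0$ is assumed, omit the constraints involving the sets $D_j$. ∎

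### B.4 From Values to Subgradients

**Lemma B.4.** *Let $M$ be $11$-Lipschitz and $J$ Lipschitz on $B_\delta$, with $|M-J|\le\eta$ and $r=\eta/\delta\le1$. Then (4) satisfies*
$$\operatorname{dist}(\hat G,\partial_\delta J)\le C\min\{\sqrt d\,r,\sqrt r\}.$$
*If $M$ satisfies the conclusion of Lemma B.2, the distance is also at most $C\sqrt L\,r^{6/7}$.*

*Proof.* Let $\sigma$ be the support function of $\partial_\delta J$. Integration along almost every parallel segment, followed by continuity, gives
$$J(\theta+\ell u)-J(\theta)\le\ell\sigma(u)\tag{8}$$
for every segment in $B_\delta$. Hence $h\le\sigma$, and
$$\operatorname{dist}(\hat G,\partial_\delta J)=\Big(\sup_u\{\hat G\cdot u-\sigma(u)\}\Big)_+\le(\min\Phi)_+.$$
The minimum exists because $-13\le h\le11$.

By compactness and Farkas' lemma, $\min\Phi\le\varepsilon$ holds provided that
$$\bar h:=\sum_i\lambda_ih(u_i)\ge-\varepsilon$$
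for every finitely supported probability vector with $\sum_i\lambda_iu_i=0$. Fix such a vector. Let $w$ have at most $T$ nonzero entries and satisfy (7) with $h_i=h(u_i)$. We will arrange its directions into a path inside $B_\delta$.

Split each weight into $\lceil Tw_i\rceil$ equal parts. This gives $m\le2T$ weights $w_t$, each at most $1/T$. Put
$$\Lambda=\frac{\delta\sqrt T}{C_2+2},\qquad y_t=\Lambda w_tu_t,\qquad y=\sum_ty_t.$$
The centered vectors $y_t-y/m$ sum to zero, and their squared norms sum to at most $\Lambda^2/T$. Order them greedily, each time taking a remaining vector whose inner product with the current partial sum is nonpositive. Such a vector exists because the remaining vectors sum to the negative of that partial sum.

All centered partial sums then have norm at most $\Lambda/\sqrt T$. All partial sums of the $y_t$ therefore have norm at most $(C_2+1)\Lambda/\sqrt T<\delta$. Applying (3) to each step of this path gives $M(y)-M(0)\le\Lambda\bar h+4T\eta$, so
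$$-\bar h\le\frac{|M(y)-M(0)|}{\Lambda}+Cr\sqrt T.\tag{9}$$

We use (9) with three choices of $w$.

1. Carathéodory's theorem, applied to the points $(u_i,h_i)$, gives $T=d+2$ and $y=0$. Thus $-\bar h\le C\sqrt d\,r$.
2. Lemma B.3 with $T=\lceil C_0/r\rceil$ gives $-\bar h\le CT^{-1/2}+Cr\sqrt T\le C\sqrt r$.
3. Under (6), Lemma B.3 with $T=\lceil C_0Lr^{-2/7}\rceil$ gives $-\bar h\le CL^2T^{-3}+Cr\sqrt T\le C\sqrt L\,r^{6/7}$. ∎

Lemmas B.1, B.2 and B.4 prove Theorem 4.2.

## C Proof of Proposition 4.4

Work on the event of Lemma B.1. Let $j=\lceil\frac25\log_2(1/r)\rceil$, and let $V$ be the span of $D_0,\dots,D_j$, or any line if this span is zero. Then $k=\dim V\le CLr^{-2/5}$. For $y\perp V$, we have $\|y\|_*\le4^{-j}\|y\|$. With $W$ uniform on the unit sphere of $V$, define
$$\tilde G=\frac{2k}\delta\,\mathbb E\big[(M(\delta W/2)-M(0))W\big].$$

Write a unit vector as $u=u_1+u_2$, with $u_1\in V$ and $u_2\perp V$. Let $\ell=\delta/(4\sqrt k)$. Take $X$ uniform in $V\cap B_{\delta/2}$ and, independently, $\tau$ uniform in $[0,1]$. The restriction of $J$ to $V+\mathbb Ru_2$ is almost surely differentiable at $X+\tau\ell u_2$. By (8), its derivative there along $u$ is at most $\sigma(u)$.

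Its mean derivative along $u_2$ is
$$\frac{\mathbb E[J(X+\ell u_2)-J(X)]}{\ell}\ge-\frac{2\eta}{\ell}-4\cdot4^{-j}.$$
By the divergence theorem, its mean derivative along $u_1$ is
$$\frac{2k}\delta\,\mathbb E[J(\delta W/2+\tau\ell u_2)\,W\cdot u_1].$$
Since $\mathbb E|W\cdot u_1|\le k^{-1/2}$, this differs from $\tilde G\cdot u$ by at most $(2\sqrt k/\delta)(\eta+4\cdot4^{-j}\ell)$. Therefore
$$\tilde G\cdot u-\sigma(u)\le10\sqrt k\,r+6\cdot4^{-j}\le C\sqrt L\,r^{4/5}.$$

The random vector whose mean is $\tilde G$ has norm at most $11k$. By (5), an average of $\lceil Cpk^2/r^2\rceil$ independent copies is within $r$ of $\tilde G$ with probability at least $1-e^{-p}$. Since $r\ge cN^{-1/2}$, the cost is polynomial. ∎

## D Proof of Theorem 4.5

### D.1 Realizing a Lipschitz Function as a Coherent Risk

Fix positive masses $m_1,\dots,m_D$ with sum $1/2$. Let $z_0=0$ and $z_j=2\sum_{i\le j}m_i$. For $q\in[-1/4,1/4]^D$, define a distribution $\mathsf Q_q$ as follows.

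With probability $1/4$ each, the cost is $0$ or $1$. With probability $m_j$, context $j$ occurs. In that context the cost is $z_j$ with probability $1/2+q_j$, and $z_{j-1}$ otherwise. On $[z_{j-1},z_j)$ the tail probability is $b_j+m_jq_j$, where
$$b_j=\tfrac14+\tfrac12m_j+\sum_{i>j}m_i\in[\tfrac14,\tfrac34].$$

**Lemma D.1.** *Let $E\subseteq[-1/4,1/4]^D$ be nonempty, and let $f:E\to[-1/64,1/64]$ satisfy*
$$|f(q)-f(q')|\le\tfrac18\sum_jm_j^3|q_j-q_j'|.\tag{10}$$
*There is a law-invariant coherent $\rho$ with $\varphi(u)\le2u$ such that, on $E$,*
$$\rho(\mathsf Q_q)=A(q)+f(q),\qquad A(q)=A_0+4\sum_jm_j^2(1-b_j)q_j,$$
*where $A_0$ is a constant.*

*Proof.* For $\zeta\in E$, put $\sigma_j=b_j+m_j\zeta_j\in[1/4,3/4]$ and
$$\psi_j(u)=2u-u^2+(u-b_j)^2-\frac{m_j}{16}|u-\sigma_j|+f(\zeta).$$
The quadratic terms cancel. Each $\psi_j$ is concave and increasing, with $\psi_j(0)\ge0$ and $\psi_j(1)\ge1$. Hence
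$$g_\zeta(u)=\min\{2u,1,\psi_1(u),\dots,\psi_D(u)\}$$
is a distortion.

We claim that $g_\zeta(\sigma_j)=\psi_j(\sigma_j)$. First,
$$\psi_j(\sigma_j)\le2\sigma_j-\sigma_j^2+\tfrac1{32}\le\min\{2\sigma_j,1\}.$$
Next, for $i\ne j$, let $t=|b_i-b_j|\ge(m_i+m_j)/2$. Then $|\sigma_i-\sigma_j|\le3t/2$, and
$$\psi_i(\sigma_j)-\psi_j(\sigma_j)\ge t^2-\frac{tm_j}2-\frac{3tm_i}{32}\ge0.$$
This proves the claim.

Let $\rho$ be defined by $\{g_\zeta:\zeta\in E\}$. Bounding $g_\zeta$ by $\psi_j$ on the $j$th interval gives
$$\sum_j2m_jg_\zeta(b_j+m_jq_j)\le A(q)+f(\zeta)-\tfrac18\sum_jm_j^3|q_j-\zeta_j|\le A(q)+f(q).$$
By the claim, equality holds when $\zeta=q$. ∎

### D.2 The Hard Objectives

Let $k=2^l$ be the largest power of two not exceeding $\min\{d,32\Delta^{-2/7}\}$, and let $m=k/32$. The models will depend only on the first $k$ parameters, so we may assume $d=k$. Define
$$H(\theta)=\max_{|I|\le m}\sum_{j\in I}\theta_j,\qquad F(\theta)=H(\theta)-H(-\theta),\qquad F_i(\theta)=\theta_i+F(\theta-\theta_ie_i).$$
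Each $F_i$ is continuous and piecewise linear. Its gradients lie in $\{0,1\}^k$, have $i$th coordinate $1$, and have at most $2m+1$ nonzero coordinates. In particular, $F_i$ is $1$-Lipschitz for the $\ell_1$ norm.

These functions are close to one another:
$$|F_i(\theta)-F(\theta)|\le\|\theta\|/\sqrt m.\tag{11}$$
To see this, suppose $\theta_i\ge0$, and let $t$ be the $m$th largest of the numbers $(\theta_j)_+$, $j\ne i$. Then
$$F_i(\theta)-F(\theta)=\theta_i-(\theta_i-t)_+\in[0,t],$$
and $t\le\|\theta\|/\sqrt m$. The case $\theta_i<0$ follows because both functions are odd.

### D.3 The Models

Use $k$ contexts of mass $1/(4k)$ and $2l$ further contexts of mass $1/(8l)$. Enumerate the vectors $(v,-v)$, $v\in\{\pm1\}^l$, as $y^1,\dots,y^k$. Put
$$\tau=\frac1{8\sqrt N},\qquad\Gamma(\theta)=\tau+\frac{\beta\|\theta\|^2}{16}.$$
Model $i$ is $P^i_\theta=\mathsf Q_{q^i(\theta)}$, where
$$q^i_j(\theta)=\frac{\theta_j}4\quad(j\le k),\qquad q^i_{k+j}(\theta)=\frac{y^i_j\,\Gamma(\theta)}{4(1-b_{k+j})}\quad(j\le2l).$$
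An outcome records the context and the cost.

On $B_1$, all coordinates of $q^i$ have absolute value at most $1/4$. Their gradients have norm at most $1/4$, and their first-order remainders are at most $\beta\|\theta\|^2/16$. All conditional probabilities are at least $1/4$, so Assumption 3.1 holds.

At $\theta=0$, the score is $\pm e_j/2$ in context $j\le k$ and zero elsewhere. Thus the cost and the score are the same functions of the outcome in all models.

For $\theta\in B_\delta$,
$$\Gamma(\theta)\ge\max\{\tau/\delta,\sqrt{\tau\beta}/2\}\,\|\theta\|\ge\Delta\|\theta\|/16.\tag{12}$$
Set
$$\lambda=\min\{2^{-11}k^{-3},\ 2^{-22}\Delta\sqrt k/l^3\}.$$
On $E=\{q^i(\theta):i\le k,\ \theta\in B_\delta\}$, define $f(q^i(\theta))=\lambda F_i(\theta)$. This is well defined, since $q^i(\theta)$ determines $i$ and $\theta$. Also $|f|\le\lambda\sqrt k\le1/64$.

We verify (10) for $q^i(\theta)$ and $q^{i'}(\theta')$. The first $k$ contexts contribute $2^{-11}k^{-3}\|\theta-\theta'\|_1$ to its right side. This is at least $\lambda|F_i(\theta)-F_i(\theta')|$.

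If $i\ne i'$, some further coordinate has opposite signs at the two points. By (12), the choice of $\lambda$ and (11), that coordinate contributes at least
$$\frac1{8(8l)^3}\cdot\frac{\Gamma(\theta')}3\ge\frac{2\lambda\|\theta'\|}{\sqrt m}\ge\lambda|F_i(\theta')-F_{i'}(\theta')|.$$
So (10) holds.

Lemma D.1 now gives one risk measure for all $k$ models. The last $2l$ contexts cancel in $A$, because $\sum_jy^i_j=0$. Consequently,
$$J_i(\theta)=A_0+\mathbf a\cdot\theta+\lambda F_i(\theta)\qquad(\theta\in B_\delta),$$
where $\mathbf a$ does not depend on $i$.

### D.4 Indistinguishability

Call a vector $G$ *valid for $i$* if $\operatorname{dist}(G,\partial_\delta J_i)\le\lambda/4$. Every element of $(\partial_\delta J_i-\mathbf a)/\lambda$ lies in $[0,1]^k$, has $i$th coordinate $1$, and has coordinate sum at most $2m+1$.

Hence, if $G$ is valid for $i$, the set
$$\{j:(G_j-\mathbf a_j)/\lambda\ge3/4\}$$
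contains $i$ and has at most $4m+2\le k/4$ elements. This set depends only on $G$. Any vector is therefore valid for at most $k/4$ indices.

Under the reference distribution $\mathsf Q_0$, some index $i$ thus makes the estimator's output valid with probability at most $1/4$. On the other hand,
$$\mathrm{KL}(P^i_0\|\mathsf Q_0)\le\chi^2(P^i_0\|\mathsf Q_0)=4\sum_jm_j\,q^i_j(0)^2\le\tau^2.$$
By Pinsker's inequality, the laws of $N$ samples differ in total variation by at most $1/8$. In model $i$, the output is valid with probability at most $3/8$.

Finally, the choice of $k$ gives
$$k^{-3}\ge c\Delta^{6/7},\qquad\Delta\sqrt k\ge c\min\{\sqrt d\,\Delta,\Delta^{6/7}\},\qquad l\le C\log(2/\Delta).$$
So $\lambda/4$ is at least the asserted error. ∎

## E Proof of Theorem 5.1

Apply Hoeffding's inequality with a union bound over all pairs $(x,a)$ and all subsets of $\mathcal X$. With probability at least $1-e^{-p}$, every empirical transition law is within $b$ of the true one in total variation. The same then holds for their mixtures under every policy.

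The Bellman operators are $\gamma$-contractions, and their fixed points take values in $[0,(1-\gamma)^{-1}]$. On such functions, (1) and the second inequality in (2) show that the true and empirical operators differ by at most $\varphi(b)/(1-\gamma)$. Hence $|M-J|\le\varphi(b)$.

Changing $\theta$ by a distance $t$ multiplies transition probabilities by factors in $[e^{-t},e^t]$. By the first inequality in (2), it changes either operator by at most $(e^t-1)/(1-\gamma)$. Thus $M$ and $J$ are $1$-Lipschitz, and Lemma B.4 applies. ∎

## F Proof of Proposition 6.1

Use Lemma D.1 with $m_1=m_2=1/4$, so that the costs are $0,1/2,1$. Fix an irrational $q^*\in(0,1/4)$, enumerate the rationals as $t_1,t_2,\dots$, and define
$$O(w)=\bigcup_{j\ge1}(t_j-w2^{-j},\,t_j+w2^{-j}),\qquad f(q)=2^{-10}\int_0^{q_1}\mathbf 1\{t\notin O(|q_2-q^*|)\}\,dt.$$
For $w'>w$, the set $O(w')\setminus O(w)$ has measure at most $2(w'-w)$. So $f$ is $2^{-9}$-Lipschitz in each coordinate, and the lemma applies on the whole square.

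Take $P_\theta=\mathsf Q_{(\theta/4,q^*)}$. Since $O(0)$ is empty,
$$J(\theta)=A(\theta/4,q^*)+2^{-12}\theta.$$

For large $N$ and small $\theta$, the cost law defining $M(\theta)$ is that of $\mathsf Q_{\hat q+\theta v}$, where $\hat q$ has rational coordinates. By the strong law, $\hat q\to(0,q^*)$ and $v\to(1/4,0)$ almost surely.

Because $\hat q_2\ne q^*$, the rational $\hat q_1$ lies in the open set $O(|\hat q_2-q^*|)$. A small change in the first coordinate alone therefore leaves $f$ unchanged. For small $\theta$, it follows that
$$|f(\hat q+\theta v)-f(\hat q)|\le2^{-9}|\theta v_2|.$$
Hence every Dini derivative of $M$ at $0$ converges to $\frac14\partial_1A=J'(0)-2^{-12}$. ∎
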